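# On the Number of Different Slopes in Single Hidden Layer Logistic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sums of $n$ logistic functions $a_k\sigma(b_kx+c_k)$ whose slopes $b_k$ take at most $m$ different values. These values and all other weights are free. Every continuous piecewise linear function with a corner is approximated uniformly with the exact order $(\ln n)^{2m-1}/n^{2m}$. Thus, each further slope gains a factor $(\ln n/n)^2$. On the unit ball of the Sobolev space $W^r_p$, $r\ge2$, the $L^q$-error for $p<q$ has the exact order $n^{-r}(\ln n)^{1/p-1/q}$ with one slope and $n^{-r}$ with any fixed number $m\ge2$ of slopes. The lower bounds are proved by removing one slope after the other through averages over imaginary periods. A valency estimate and the length-area principle control the loss in each step.

## 1 Introduction

A network with one input, $n$ hidden neurons and the logistic activation function $\sigma(x):=1/(1+e^{-x})$ computes a sum
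$$g(x)=\sum_{k=1}^n a_k\sigma(b_kx+c_k),\qquad a_k,b_k,c_k\in\mathbb R .$$
We call the weights $b_k$ *slopes*. Let $\Phi_n^m$ be the set of these sums for which $b_1,\dots,b_n$ take at most $m$ different values. For $1\le q\le\infty$ we put
$$E(\Phi_n^m,f)_q:=\inf\{\|f-g\|_{L^q[0,1]}:g\in\Phi_n^m\},$$
and we omit the index $q=\infty$. No weight is bounded. The $m$ slopes may depend on $n$ and $f$, and they may be incommensurable or arbitrarily close to each other.

Let $\mathcal W^r_p$, $r\in\mathbb N$, $1\le p\le\infty$, consist of the functions on $[0,1]$ with absolutely continuous $f^{(r-1)}$ and $\|f\|_p+\|f^{(r)}\|_p\le1$. Logistic networks approximate this class in $L^p$ with order $n^{-r}$, see Mhaskar [10]. A single slope is enough for that. The first order estimate of Chen [2] uses only one slope, and Li, Mao and Xu [8] recently obtained the order $n^{-r}$ for $p=2$ with a fixed slope and prescribed thresholds. By a theorem of Maiorov and Meir [9], free slopes can improve this order at most by a factor $(\ln n)^r$. Goebbels [6] discussed the set $\Phi_n^1$ under the name of uniform scaling. He observed that no logarithm is lost in the lower bound for this set, because its elements have few zeros.

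These results might suggest that the number of slopes hardly matters. The present paper asks what an additional slope is worth. The answer becomes visible for functions whose smoothness varies from place to place.

Let $f$ be continuous and piecewise linear, with finitely many pieces, and not affine on $[0,1]$. An example is the ReLU function $\max\{0,x-\frac12\}$. We prove for each fixed $m$ that
$$E(\Phi_n^m,f)\asymp\frac{(\ln n)^{2m-1}}{n^{2m}}. \tag{1.1}$$
Here $\asymp$ means that the quotient of both sides lies between positive constants for $n\ge2$. For Sobolev classes, let $\nu:=\max\{0,\frac1p-\frac1q\}$. Then
$$\sup_{f\in\mathcal W^r_p}E(\Phi_n^m,f)_q\asymp\begin{cases}n^{-r}(\ln n)^{\nu},& m=1\text{ and }r\ge2,\\ n^{-r},& m\ge2\text{ or }r=1.\end{cases} \tag{1.2}$$
So two slopes reach the order of free knot splines (cf. [3, Chapter 12]) for all $r,p,q$, and one slope does not.

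The orders (1.1) lie between two classical ones. The error of best approximation of $|x|$ has order $1/n$ for polynomials (Bernstein [1]) and is exponentially small in $\sqrt n$ for rational functions (Newman [11]). Elements of $\Phi_n^1$ are rational functions of $e^{Bx}$ with negative poles. For incommensurable slopes there is no such substitution, and terms with different slopes and huge coefficients may cancel. Counting real zeros, as in [6], does not separate the cases either, since there are $O(n)$ zeros for each fixed $m$ (Lemma 3.1). We know of no earlier version of (1.1), even for $m=1$, or of the logarithmic case of (1.2).

Several ingredients are classical. The upper bound in (1.1) combines Newman's idea of geometrically graded scales with an interpolation formula of the kind used by Stenger [13] and Sugihara [14]. The valency estimate adapts the method by which Petrov [12] counted zeros of elliptic integrals. We also use the length-area principle, see Hayman [7, Chapter 2], and a variant of Erdélyi's pointwise Remez inequality [4]. The versions needed here are proved in full.

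Section 2 contains the upper bounds. Section 3 shows that smallness on the real axis propagates into the complex plane outside a small set. In Section 4, this is used to remove slopes one at a time and to prove the lower bounds.

Throughout, $|Z|$ is the Lebesgue measure of a set $Z\subset\mathbb R$, and
$$\kappa:=\frac{n}{\ln n}.$$
Positive constants $C,c$ may change from line to line. They may depend on $m,r,p,q$ and, in connection with (1.1), on $f$, but never on $n$ or on the weights. Since errors decrease with $n$, it suffices to consider large $n$.

## 2 Direct Estimates

For $B>0$ let $\mathcal R_N(B)$ be the set of functions $P(e^{Bx})/Q(e^{Bx})$, where $P,Q$ are real polynomials with $\deg P\le\deg Q\le N$ and all zeros of $Q$ are negative. This set is translation invariant, and it contains all polynomials of degree at most $N$ in $\tanh(Bx/2)$. Sums and products of elements of $\mathcal R_N(B)$ and $\mathcal R_{N'}(B)$ belong to $\mathcal R_{N+N'}(B)$.

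If $Q$ has simple zeros $-u_k$, partial fractions express $P(e^{Bx})/Q(e^{Bx})$ by a constant and the functions $\sigma(Bx-\ln u_k)$. Multiple zeros can be separated by a small perturbation, and $\sigma(Bx+c)\to1$ as $c\to\infty$. With closure in $C[0,1]$, this gives
$$\mathcal R_{N_1}(B_1)+\dots+\mathcal R_{N_m}(B_m)\subset\overline{\Phi^m_{N_1+\dots+N_m+1}}. \tag{2.1}$$
The orders in (1.1) and (1.2) do not change if $n$ is multiplied by a constant. We may therefore use degrees $N_j\le Cn$.

**Lemma 2.1 (Functions Bounded in a Strip).** *Let $F$ be real on $\mathbb R$, holomorphic near the strip $|\operatorname{Im}z|\le\pi/(2B)$, and let $|F|\le1$ on this strip. Let $l\in\mathbb N$, and let $I$ be a compact interval with $B|I|\ge1$. Then there is $g\in\mathcal R_N(B)$, $N\le4lB|I|$, with $|F-g|\le2^{-l}$ on $I$ and $|g|\le2$ on $\mathbb R$.*

*Proof.* Divide $I$ into $\lceil B|I|\rceil$ intervals of length at most $1/B$, and choose $l$ different interior points in each of them. With all these points $x_k$, let
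$$\Pi(z):=\prod_k\tanh\frac{B(z-x_k)}2,\qquad g(x):=\Pi(x)\sum_k\frac{BF(x_k)}{\Pi'(x_k)\sinh B(x-x_k)} .$$
In the variable $u=e^{Bx}$, the function $g$ is rational, finite at infinity, and has the denominator $\prod_k(u+e^{Bx_k})^2$. Hence $g\in\mathcal R_N(B)$ with $N$ as stated.

We have $|\Pi|=1$ on the boundary $\Gamma$ of the strip, $|\Pi|\le1$ on $\mathbb R$, and $|\Pi|\le2^{-l}$ on $I$. For real $x$ different from all $x_k$, the residue theorem gives
$$\left|\frac{F(x)-g(x)}{\Pi(x)}\right|=\left|\frac1{2\pi i}\int_\Gamma\frac{F(z)}{\Pi(z)}\,\frac{B\,dz}{\sinh B(z-x)}\right|\le\frac1\pi\int_{\mathbb R}\frac{dy}{\cosh y}=1 .$$
Both estimates follow. ∎

**Theorem 2.1 (Piecewise Linear Functions).** *If $f$ is continuous and piecewise linear on $[0,1]$, then $E(\Phi_n^m,f)\le C(\ln n)^{2m-1}n^{-2m}$ for $n\ge2$.*

*Proof.* The function $f$ is a finite linear combination of functions $|x-\xi|$, $0\le\xi\le1$. Translations do not change slopes, so it suffices to approximate $|x|$ on $[-1,1]$.

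We start with integrated Jackson kernels. For odd $K$ and $l\in\mathbb N$, let $T_K$ be the Chebyshev polynomial and
$$s_{K,l}(v):=\int_0^v\Big(\frac{T_K(w)}{Kw}\Big)^{2l}dw\Big/\int_0^1\Big(\frac{T_K(w)}{Kw}\Big)^{2l}dw .$$
This is an odd polynomial of degree at most $2lK$, and $|s_{K,l}|\le1$ on $[-1,1]$. For $0\le w\le1/K$ we have $|T_K(w)|=\sin(K\arcsin w)\ge\frac2\pi Kw$. Therefore
$$0\le1-s_{K,l}(v)\le\Big(\frac\pi2\Big)^{2l}K\int_v^1(Kw)^{-2l}\,dw,\qquad0<v\le1. \tag{2.2}$$

Choose odd integers $K\in[\kappa,\kappa+2)$ and $K'\in\{n,n+1\}$, and put
$$l:=\lceil2m\log_2n\rceil,\qquad\varepsilon:=\frac1{nK^{2m-1}},\qquad B_j:=K^{2j-1},\qquad h_j:=10K^{-2j}.$$
Then $lK\le Cn$, and $2^{-l}$ and $e^{-10K}$ are at most $\varepsilon$ for large $n$. Define $S_0:=0$ and
$$S_j(x):=s_{K,l}\Big(\tanh\frac{B_jx}2\Big)\quad(1\le j<m),\qquad S_m(x):=s_{K',1}\Big(\tanh\frac{B_mx}2\Big).$$
We have $S_j\in\mathcal R_{Cn}(B_j)$.

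Let $1\le j<m$ and $|x|\ge h_j$. Then $|\tanh(B_jx/2)|\ge4/K$, and (2.2) gives $|S_j(x)-\operatorname{sgn}x|\le4^{1-l}\le\varepsilon$. For $j=m$, we use (2.2) with exponent $l=1$ together with $\coth(y/2)-1\le2/y$ to get
$$\big|xS_m(x)-|x|\big|\le\frac{\pi^2}{2K'B_m}\le5\varepsilon,\qquad x\in\mathbb R. \tag{2.3}$$
The functions $d_j(x):=x\,(S_j(x)-S_{j-1}(x))$, $1\le j\le m$, thus satisfy
$$\sum_{j=1}^md_j(x)=xS_m(x),\qquad|d_j(x)|\le C\varepsilon\quad\text{for }h_{j-1}\le|x|\le1. \tag{2.4}$$
The last range is empty for $j=1$. It remains to approximate each $d_j$ within $C\varepsilon$ by an element of $\mathcal R_{Cn}(B_j)$.

Fix $j$ and write $B=B_j$, $h=h_{j-1}$, so that $Bh=10K$. We use the even cut-off function
$$\theta(z):=\sigma(B(z+2h))-\sigma(B(z-2h))\in\mathcal R_2(B).$$
On the real axis $0\le\theta\le1$, and $1-\theta\le2\varepsilon$ on $[-h,h]$. Since $|\sigma(w)|\le\min\{1,e^{\operatorname{Re}w}\}$ for $|\operatorname{Im}w|\le\pi/2$,
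$$|\theta(z)|\le2\min\{1,e^{B(2h-|\operatorname{Re}z|)}\}\qquad\text{for }|\operatorname{Im}z|\le\frac{\pi}{2B}.$$
In particular, $|z\theta(z)|\le C$ on this strip, and $\theta\le2\varepsilon$ on $\mathbb R\setminus I$, where $I:=[-3h,3h]$.

The function $S_{j-1}$ is bounded on the strip as well. Indeed, $\tanh w=\sin\vartheta$ with $\vartheta=\int_0^wd\zeta/\cosh\zeta$, and $|\operatorname{Im}\vartheta|\le2|\operatorname{Im}w|$ if $|\operatorname{Im}w|\le1$. For $w=B_{j-1}z/2$ we have $|\operatorname{Im}w|\le K^{-2}$. A trigonometric polynomial of degree $d$ that is bounded by one on $\mathbb R$ is bounded by $e^{d|\operatorname{Im}\vartheta|}$ on $\mathbb C$. Hence $|S_{j-1}(z)|\le e^{4l/K}\le C$.

Apply Lemma 2.1 on $I$, after scaling by a constant, to $F_1:=z\theta$ and $F_2:=z\theta S_{j-1}$. We get $g_1,g_2\in\mathcal R_{Cn}(B)$ that are bounded by $C$ on $\mathbb R$ and lie within $C\varepsilon$ of $F_1,F_2$ on $I$. Then
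$$G_j:=\theta\,(g_1S_j-g_2)\in\mathcal R_{Cn}(B)$$
differs from $\theta(F_1S_j-F_2)=\theta^2d_j$ by at most $C\varepsilon$ on $\mathbb R$. By (2.4) and the estimate for $1-\theta$, also $(1-\theta^2)|d_j|\le C\varepsilon$ on $[-1,1]$. With (2.3), it follows that $\big|\sum_jG_j(x)-|x|\big|\le C\varepsilon$ on $[-1,1]$. Now (2.1) completes the proof. ∎

**Theorem 2.2 (Sobolev Classes).** *Let $f\in\mathcal W^r_p$ and $n\ge2$. Then $E(\Phi_n^1,f)_q\le Cn^{-r}(\ln n)^\nu$. If $r=1$ or $m\ge2$, then $E(\Phi_n^m,f)\le Cn^{-r}$.*

*Proof.* We recall the estimate of Gao and Xu [5] for absolutely continuous functions:
$$E(\Phi^1_{n+1},f)\le\frac{2\|f'\|_1}n. \tag{2.5}$$
To see it, divide $[0,1]$ into $n$ intervals $[x_{k-1},x_k]$ with midpoints $y_k$ on which $f$ has equal variation. Then let $B\to\infty$ in $f(0)+\sum_k(f(x_k)-f(x_{k-1}))\sigma(B(x-y_k))$. This settles $r=1$, so let $r\ge2$.

A polynomial $P$ of degree at most $n$ is the uniform limit of $P(\frac2B\tanh\frac{Bx}2)\in\mathcal R_n(B)$ as $B\to0$. Jackson's theorem therefore gives the first assertion for $p\ge q$. It also provides $P$ with $\|f'-P'\|_1\le Cn^{1-r}$. If $m\ge2$, we use one slope for $P$ and apply (2.5) to $f-P$ with a second one. This proves the second assertion.

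Now let $m=1$, $p<q$ and $B:=\lceil\kappa\rceil$. Extend $f$ to a compactly supported function on $\mathbb R$ with $\|f\|_\infty+\|f^{(r)}\|_p\le C$. Let $\Psi$ have a real, even, smooth and compactly supported Fourier transform that equals one near zero. Then
$$F(z):=B\int_{\mathbb R}\Psi(B(z-y))f(y)\,dy$$
is entire and bounded by $C$ for $|\operatorname{Im}z|\le\pi/(2B)$. Since $\Psi$ has integral one and vanishing higher moments, $\|(f-F)^{(j)}\|_p\le CB^{j-r}$ for $0\le j\le r$. By Lemma 2.1 with $l=\lceil r\log_2n\rceil$, some element of $\mathcal R_{Cn}(B)$ lies within $Cn^{-r}$ of $F$ on $[0,1]$.

Choose a smooth function $\chi$ with support in $[-1,1]$ and $\sum_{k\in\mathbb Z}\chi(y-k)=1$. On $[0,1]$,
$$(f-F)(x)=\sum_{k=0}^Bf_k(Bx-k),\qquad f_k(y):=\chi(y)\,(f-F)\Big(\frac{y+k}B\Big).$$
Define $w_k\ge0$ by $\|f_k^{(r)}\|_p=B^{-r}w_k^{1/p}$. The Leibniz rule gives $\sum_kw_k\le CB$.

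Write $f_k(y)=(1-v^2)\varphi_k(v)$ with $v=\tanh(y/2)$. The support of $\varphi_k$ lies in $[-\frac12,\frac12]$. So the $r$th derivative of the periodic function $\varphi_k(\cos\vartheta)$ has $L^p$-norm at most $C\|f_k^{(r)}\|_p$. A periodic function $\varphi$ is approximated in $L^q$ within $Cd^{\nu-r}\|\varphi^{(r)}\|_p$ by trigonometric polynomials of degree $d$. This is the usual consequence of the inequalities of Jackson and Nikolskii, see [3, Chapters 4 and 7]. We take
$$d_k:=\lceil\max\{1,w_k\}\ln n\rceil$$
and obtain algebraic polynomials $P_k$ of degree at most $d_k$ with
$$e_k:=\|\varphi_k-P_k\|_{L^q[-1,1]}\le Cd_k^{\nu-r}B^{-r}w_k^{1/p}\le Cn^{-r}(\ln n)^\nu w_k^{1/q}.$$
The last step uses $r-\nu\ge\nu$.

Let $v_k(x):=\tanh((Bx-k)/2)$. The function $G:=\sum_k(1-v_k^2)P_k(v_k)$ lies in $\mathcal R_{Cn}(B)$ because $\sum_k(d_k+2)\le Cn$. We have $\sum_k(1-v_k^2)\le C$ and $(1-v_k^2)\,dx=\frac2B\,dv_k$. For $q<\infty$, Hölder's inequality gives
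$$\|f-F-G\|_{L^q[0,1]}^q\le C\sum_k\int_0^1(1-v_k^2)\,|(\varphi_k-P_k)(v_k)|^q\,dx\le\frac CB\sum_ke_k^q\le C\big(n^{-r}(\ln n)^\nu\big)^q .$$
For $q=\infty$, the error is at most $C\max_ke_k$. ∎

## 3 A Propagation Principle with Rates

For lower bounds it is convenient to admit an affine term and to work with reciprocal slopes $0<t_1<\dots<t_m$. Let
$$g(z)=\alpha+\beta z+\sum_{j=1}^mg_j(z),\qquad\alpha,\beta\in\mathbb R, \tag{3.1}$$
where $g_j$ is a real linear combination of functions $\sigma((z-\xi)/t_j)$, $\xi\in\mathbb R$, with at most $n$ terms altogether. Every element of $\Phi_n^m$ has this form with $\beta=0$, because $\sigma(-x)=1-\sigma(x)$ and $g_j=0$ is allowed.

Let $\Theta$ be the set of the at most $n$ centers $\xi$. The function $g_j$ has the period $2\pi it_j$, and its poles are among the points $\xi+(2k+1)\pi it_j$, $k\in\mathbb Z$. For functions $F$ that are holomorphic on $\{z:\operatorname{Re}z\notin\Theta\}$, define the vertical means
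$$M_jF(z):=\frac1{2\pi t_j}\int_{-\pi t_j}^{\pi t_j}F(z+iy)\,dy .$$
These operators commute, fix constants, and preserve the property of being real on $\mathbb R\setminus\Theta$. Moreover,
$$(M_jF)'(z)=M_jF'(z)=\frac{F(z+\pi it_j)-F(z-\pi it_j)}{2\pi it_j}. \tag{3.2}$$
Thus $M_jg_j'=0$, however large the coefficients of $g_j$ are. We put
$$\psi_0:=g',\qquad\psi_j:=M_j\psi_{j-1}=\beta+\sum_{k>j}M_j\cdots M_1g_k'. \tag{3.3}$$
In particular, $\psi_m=\beta$. For $0\le j<m$ let
$$\tau_j:=\pi(t_{j+1}-t_1-\dots-t_j).$$
If $\tau_j>0$, then (3.3) shows that $\psi_j$ extends holomorphically to the strip $|\operatorname{Im}z|<\tau_j$. The function $g$ itself is holomorphic for $|\operatorname{Im}z|<\tau_0=\pi t_1$.

**Theorem 3.1 (Propagation of Smallness).** *Let $\phi=\psi_j$ with $0\le j<m$, or let $\phi=g$ and $j=0$. Let $\eta,\lambda,H,L>0$. The following statements hold with a constant $C$ that depends only on $m$.*

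*(a) $|\{x\in\mathbb R\setminus\Theta:|\phi(x)|\le\eta,\ |\phi'(x)|>\lambda\}|\le Cn\eta/\lambda$.*

*(b) Let $H\le\pi t_{j+1}$. For all real $x$ outside a set of measure at most $CnH/L$,*
$$|\phi(x)|\le\eta\quad\Longrightarrow\quad|\phi(x+iy)|\le\eta e^{2L}\ \text{ for }|y|<H.$$

*(c) Let $4H\le\tau_j$. For all real $x$ outside a set of measure at most $CnH/L$,*
$$|\phi(x)|\le\eta\quad\Longrightarrow\quad|\phi(z)|\le\eta e^{2L}\ \text{ for }|z-x|\le H.$$

Since $\beta$ is arbitrary, the theorem also applies to $\psi_j\pm1$ and to $g(z)\pm z$. Its proof rests on two lemmas.

**Lemma 3.1 (Valency).** *Let $F(z)=\sum_{j=1}^mR_j(e^{z/t_j})$ with $0<t_1<\dots<t_m$. Suppose that the $R_j$ are real rational functions, finite at $0$ and $\infty$, and that $\sum_j\deg R_j\le N$. Then $F$ is constant, or it takes each complex value at no more than $\frac23(4^m-1)N$ points of the strip $|\operatorname{Im}z|<\pi t_1$.*

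In particular, a non-constant element of $\Phi_n^m$ has at most $4^mn$ real zeros.

*Proof.* Put $c_m:=\frac23(4^m-1)$, so that $c_m=2+4c_{m-1}$. We use induction, starting with the empty sum for $m=0$. Let $F$ be non-constant. The function
$$\widetilde F(z):=\frac{F(z+\pi it_1)-F(z-\pi it_1)}{2i}$$
has the same form as $F$, with total degree at most $2N$ and without the term $j=1$. It tends to zero as $\operatorname{Re}z\to\infty$, so it vanishes if it is constant. On the boundary of the strip, away from poles, $\operatorname{Im}F(x\pm\pi it_1)=\pm\widetilde F(x)$. By the induction hypothesis, $\operatorname{Im}F$ therefore takes each non-zero value at no more than $2c_{m-1}\cdot2N$ boundary points. Also, $F$ has at most $2N$ poles in the closed strip, counted with multiplicity, since each map $z\mapsto e^{z/t_j}$ is at most two-to-one there.

First let $w$ be such that $\operatorname{Im}w$ is neither zero nor the imaginary part of a critical value of $F$. Starting from each solution of $F(z)=w$ in the strip, follow the curve $z(s)$ with $F(z(s))=w+s$, $s\ge0$. It meets no critical point. It stays bounded, because $F$ tends uniformly to real limits as $\operatorname{Re}z\to\pm\infty$. Hence it either reaches a boundary point with $\operatorname{Im}F=\operatorname{Im}w$, or it tends to a pole as $s\to\infty$.

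By local injectivity of $F$, different curves reach different boundary points. A pole of order $k$ attracts at most $k$ curves. So there are at most $4c_{m-1}N+2N=c_mN$ solutions.

The values $w$ considered so far are dense in $\mathbb C$. Since $F$ is an open map, the bound holds for all $w$. ∎

**Lemma 3.2 (Length and Area).** *Let $F$ be meromorphic in the strip $|\operatorname{Im}z|<H_0$ and take each complex value there at most $V$ times. Let $\eta,H,L>0$.*

*(i) If $H\le H_0$, the set of real $x$ with $|F(x)|\le\eta$ and $\sup_{|y|<H}|F(x+iy)|>\eta e^L$ has measure at most $2\pi VH/L$.*

*(ii) If $4H\le H_0$ and $F$ is holomorphic for $|\operatorname{Im}z|<4H$, the set of real $x$ with $|F(x)|\le\eta$ and $\max_{|z-x|\le H}|F(z)|>\eta e^L$ has measure at most $640\pi VH/L$.*

*Proof.* Let $\rho:=|F'/F|$ where $\eta<|F|<\eta e^L$, and $\rho:=0$ elsewhere. Integration over the strip with the substitution $w=F(z)$ gives
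$$\iint\rho^2\le V\iint_{\eta<|w|<\eta e^L}|w|^{-2}=2\pi VL. \tag{3.4}$$
Suppose that a curve of length at most $\ell$ contains a point with $|F|\le\eta$ and a point with $|F|\ge\eta e^L$. Then $\int\rho\,|dz|\ge L$ along this curve, and the Cauchy–Schwarz inequality yields
$$\int\rho^2\,|dz|\ge L^2/\ell. \tag{3.5}$$
Applying (3.5) to vertical segments and integrating over $x$ proves (i).

Let $Z$ be the set in (ii). Divide $\mathbb R$ into intervals $I$ of length $H$. If $I$ meets $Z$, choose $z_0$ within distance $H$ of $I$ such that $|F(z_0)|>\eta e^L$. For $0<s\le2H$, let $\Gamma_s$ be the boundary of the rectangle
$$|\operatorname{Re}(z-z_0)|\le s,\qquad|\operatorname{Im}z|\le H+s .$$
Its length is at most $20H$. By the maximum principle, it contains a point with $|F|>\eta e^L$. It passes through a point of $Z\cap I$ for a set of parameters $s$ of measure at least $|Z\cap I|/2$.

Integrating (3.5) over these $s$ shows that the largest rectangle contributes at least $|Z\cap I|L^2/(40H)$ to the left side of (3.4). Each point lies in the largest rectangles of at most eight intervals $I$. Summation over $I$ proves (ii). ∎

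*Proof (of Theorem 3.1).* Let $\mu:=m+1$. By (3.2), $\phi^{(\mu)}$ arises by applying $j$ difference quotients to a derivative of $g$ whose order lies between $2$ and $m+2$. This removes the affine term and $g_1,\dots,g_j$. Each difference quotient at most doubles the degrees of the remaining rational functions. Hence $\phi^{(\mu)}$ has the form required in Lemma 3.1, with $t_{j+1},\dots,t_m$ and $N\le2^m(m+3)n$. So it is constant, or it takes each value at most $Cn$ times in $|\operatorname{Im}z|<\pi t_{j+1}$.

Cut the real axis at the points of $\Theta$ and at the sign changes of $\phi^{(\mu)}$. This gives at most $Cn$ intervals on which $\phi^{(\mu-1)}$ is monotone. Each of them splits into at most two intervals on which $\phi^{(\mu-2)}$ is monotone, and so on. Thus each $\phi^{(k)}$, $0\le k<\mu$, has at most $Cn$ intervals of monotonicity. On each of these, the integral of $|\phi^{(k+1)}|$ over $\{|\phi^{(k)}|\le\eta\}$ is at most $2\eta$. Consequently, for all $\eta,\lambda>0$,
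$$|\{x:|\phi^{(k)}(x)|\le\eta,\ |\phi^{(k+1)}(x)|>\lambda\}|\le Cn\eta/\lambda. \tag{3.6}$$
The case $k=0$ is (a).

Apply (3.6) successively with $\eta(L/H)^k$ and $\eta(L/H)^{k+1}$ in place of $\eta$ and $\lambda$. Outside a set of measure $CnH/L$, the inequality $|\phi(x)|\le\eta$ then implies
$$|\phi^{(k)}(x)|\le\eta(L/H)^k,\qquad0\le k\le\mu .$$
By Lemma 3.2, outside a further set of measure $CnH/L$, we also have $|\phi^{(\mu)}|\le\eta(L/H)^\mu e^L$ on the segment in (b) or on the disc in (c), respectively. For constant $\phi^{(\mu)}$ this is trivial. On the segment or disc, Taylor's formula now gives
$$|\phi(z)|\le\eta\sum_{k<\mu}\frac{L^k}{k!}+\eta e^L\frac{L^\mu}{\mu!}\le\eta e^{2L}.\qquad∎$$

## 4 Sharpness

**Theorem 4.1 (Corners).** *Let $f$ be continuous and piecewise linear but not affine on $[0,1]$. Then $E(\Phi_n^m,f)\ge c(\ln n)^{2m-1}n^{-2m}$ for $n\ge2$.*

The proof follows the set on which $\psi_j$ is not close to the sign function. Removing a slope enlarges this set by at most $C\kappa t_j$. The next lemma, a holomorphic variant of Erdélyi's inequality [4], is then used to bound $t_{j+1}$ by the measure of the enlarged set.

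**Lemma 4.1 (Remez-Type Inequality).** *Let $Q$ be holomorphic near the disc $|z-\xi|\le\rho$, $\xi\in\mathbb R$, and let $|Q|\le e^D$ on this disc, $D>0$. If $|Q|\le1$ on the real diameter outside a set of measure at most $s$, then $\ln|Q(\xi)|\le70Ds/\rho$.*

*Proof.* We may assume $\xi=0$, $\rho=1$ and $0<s\le1/8$. Let $Z:=\{x\in(-1,1):|Q(x)|>1\}$. The function
$$v(z):=\ln|Q(z)|-4D\operatorname{Re}(z^2)$$
is subharmonic and at most $5D$ on the disc. On $[-1,1]$, it can be positive only at points of $Z\cap[-\frac12,\frac12]$. Let $U\ge\ln|Q(0)|$ be its maximum on $[-1,1]$. We may assume $U>0$, so that $U=v(x_0)$ with $|x_0|\le\frac12$.

In both half-discs with center $x_0$ and radius $\frac12$, the maximum principle gives $v\le Uh_1+5Dh_2$. Here $h_1$ is the harmonic measure of $Z$ in the half-plane, and $h_2$ is that of the semicircle in the half-disc. They satisfy
$$h_1(z)\le\min\Big\{1,\frac s{\pi|\operatorname{Im}z|}\Big\},\qquad h_2(z)\le\frac4\pi\arctan(2|z-x_0|).$$
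On two thirds of the circle $|z-x_0|=2s$ we have $|\operatorname{Im}z|\ge s$. The mean value inequality on this circle yields
$$U\le\Big(\frac13+\frac2{3\pi}\Big)U+30Ds,$$
and so $U\le70Ds$. ∎

*Proof (of Theorem 4.1).* Restrict $f$ to a neighborhood of a corner, change the variable affinely, subtract an affine function, and divide by a constant. These operations preserve the form (3.1). It is therefore enough to show that
$$\varepsilon:=\max_{|x|\le1}\big|g(x)-|x|\big|\ge\frac c{n\kappa^{2m-1}}$$
for every $g$ of that form. We may assume $\varepsilon n\kappa^{2m-1}\le1$.

For $0\le j\le m$ let
$$\eta_j:=n^{-\frac12+\frac j{4m}},\qquad Z_j:=\{x\in[-1,1]\setminus\Theta:|\psi_j(x)-\operatorname{sgn}x|>\eta_j\}.$$
We prove by induction that
$$t_j\le C\varepsilon n\kappa^{2j-2},\qquad|Z_j|\le C\varepsilon n\kappa^{2j-1},\qquad1\le j\le m. \tag{4.1}$$
This implies the theorem: $\psi_m$ is constant and $\eta_m<1$, so $|Z_m|\ge1$. By our assumption, the first bound in (4.1) is at most $C/\kappa$. For large $n$, it thus suffices to prove it for $\min\{1,t_j\}$.

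*Step 1: the steepest slope.* Let $H:=\min\{1,t_1\}/4$. We claim $H\le C\varepsilon n$, and we may assume $\varepsilon\le H$. Then $|g|\le2H$ on $[-H/4,H/4]$.

Apply Theorem 3.1(c) to $g$ with $L=C_1n$, where $C_1$ is so large that the exceptional set has measure at most $H/4$. Some point of $[-H/4,H/4]$ is not exceptional. Hence $|g(z)|\le2He^{2L}$ for $|z|\le H/2$. By Cauchy's estimates, the Taylor polynomial of degree $N:=\lceil4L\rceil$ lies within $2He^{2L}2^{-N}\le2He^{-L/2}$ of $g$ on $[-H/4,H/4]$.

By Bernstein's theorem [1], polynomials of degree $N$ have uniform distance at least $c_0/N$ from $|x|$ on $[-1,1]$, with an absolute constant $c_0>0$. After rescaling,
$$\frac{c_0H}{4N}\le\varepsilon+2He^{-L/2}.$$
For large $n$ this gives $H\le C\varepsilon n$, which is the bound for $t_1$.

Theorem 3.1(a), applied to $g(z)\pm z$, also gives
$$|Z_0|\le C\varepsilon n^{3/2}\le C\varepsilon n\kappa. \tag{4.2}$$

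*Step 2: removal of a slope.* Let $1\le j\le m$. Apply Theorem 3.1(b) to $\psi_{j-1}\pm1$ with
$$H=\pi t_j,\qquad\eta=\eta_{j-1},\qquad L=\frac{\ln n}{8m},$$
so that $\eta e^{2L}=\eta_j$. For all $x\in[-1,1]\setminus Z_{j-1}$ outside a set of measure $C\kappa t_j$, we get
$$|\psi_{j-1}(x+iy)-\operatorname{sgn}x|\le\eta_j\qquad\text{for }|y|<\pi t_j .$$
Taking the mean over $y$ shows $x\notin Z_j$. Therefore
$$|Z_j|\le|Z_{j-1}|+C\kappa t_j. \tag{4.3}$$

*Step 3: the next slope.* Let $1\le j<m$ and $H:=\min\{1,t_{j+1}\}/4$. We claim
$$H\le C(t_j+\kappa|Z_j|). \tag{4.4}$$
We may assume $t_{j+1}\ge2mt_j$ and $|Z_j|<H/4$. Then $\tau_j\ge\pi t_{j+1}/2\ge4H$, so Theorem 3.1(c) applies to $\psi_j$. Take $\eta=2$ and $L=C_1n$ as in Step 1. There is a point $x_0\in[-H/4,H/4]$ that is neither exceptional nor in $Z_j$. Thus $|\psi_j(z)|\le2e^{2L}$ for $|z-x_0|\le H$.

Since $|Z_j|<H/4$, the continuous function $\psi_j$ takes both signs on $[-H/4,H/4]$. Let $\xi$ be one of its zeros in this interval, and consider
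$$Q:=\frac{\psi_j^2-1}{3\eta_j}\qquad\text{on the disc }|z-\xi|\le H/2 .$$
Here $|Q|\le e^{Cn}$, and $|Q|\le1$ almost everywhere on the real diameter outside $Z_j$. On the other hand, $|Q(\xi)|\ge n^{1/4}/3$. Lemma 4.1 gives
$$\tfrac14\ln n-\ln3\le Cn|Z_j|/H,$$
which proves (4.4).

Starting from Step 1 and (4.2), we apply (4.3) and (4.4) alternately and obtain (4.1). ∎

The logarithm in (1.2) comes from a conflict between two tasks. To reproduce a linear function accurately, the common slope must be $O(n/\ln n)$. With such a slope, the network cannot resolve $n/\ln n$ equidistant narrow peaks.

**Theorem 4.2 (Sobolev Classes).** *For all $m,r\in\mathbb N$, $1\le p,q\le\infty$ and $n\ge2$,*
$$\sup_{f\in\mathcal W^r_p}E(\Phi_n^m,f)_q\ge cn^{-r}.$$
*If $m=1$ and $r\ge2$, the right side can be replaced by $cn^{-r}(\ln n)^\nu$.*

*Proof.* For the first bound we argue as in [6, Lemma 4.1]. Let $N:=4^mn$ and $g\in\Phi_n^m$. By Lemma 3.1, $g$ does not change its sign on at least $N$ of the $2N$ periods of $\sin(4\pi Nx)$ in $[0,1]$. Hence $\|\sin(4\pi N\,\cdot)-g\|_1\ge1/(2\pi)$. Dividing the sine by $1+(4\pi N)^r$ gives the assertion.

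Now let $m=1$, $r\ge2$ and $p<q$. Divide $[0,1]$ into $J:=\lceil\kappa\rceil$ equal intervals $I_k$ with midpoints $\xi_k$. Fix a smooth function $0\le\chi\le1$ with support in $[-\frac12,\frac12]$ and $\chi=1$ on $[-\frac14,\frac14]$. With a constant $0<\gamma\le1$ to be chosen later, let
$$h:=\frac\gamma n,\qquad A:=h^r(Jh)^{-1/p},\qquad u(x):=A\sum_{k=1}^J\chi\Big(\frac{x-\xi_k}h\Big).$$
Then $Jh\le2\gamma/\ln n$ and $A\le n^{-2}\ln n$. The function $f(x):=x+u(x)$ lies in a fixed multiple of $\mathcal W^r_p$. We show that, for small $\gamma$ and large $n$,
$$E(\Phi_n^1,f)_q\ge\frac1{64}A(Jh)^{1/q}=\frac1{64}h^r(Jh)^{-\nu}. \tag{4.5}$$
The right side has the required order. Constants in the rest of the proof do not depend on $\gamma$.

Suppose that some $G\in\Phi_n^1$ has a smaller error. The function $g(x):=G(x)-x$ is of the form (3.1) with $m=1$ and $\beta=-1$. By Chebyshev's inequality,
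$$W:=\{x\in[0,1]:|g(x)-u(x)|>A/4\}$$
has measure at most $Jh/16$. For $q=\infty$ it is empty. On $[0,1]\setminus W$ we have $|g|\le2A$.

We first bound the slope. By Theorem 3.1(a), $|g'|\le n^{-1/2}$ on $[0,1]$ outside a set of measure $|W|+CAn^{3/2}$, which is less than $\frac12$ for large $n$. Apply Theorem 3.1(b) to $\psi_0=g'$ with $H=\pi t_1$ and $L=\frac18\ln n$. Outside a further set of measure $C\kappa t_1$, we get $|\psi_1|\le n^{-1/4}$. But $\psi_1=-1$ everywhere. Thus $C\kappa t_1\ge\frac12$, and
$$t_1\ge c_1/J$$
with a constant $0<c_1\le1$.

Call $I_k$ good if $|W\cap I_k|\le h/4$. At least $3J/4$ intervals are good. A good interval contains a point $x_k$ with
$$|x_k-\xi_k|\le h/4,\qquad g(x_k)\ge3A/4,$$
while $|g|\le A/4$ on $I_k$ outside a set of measure $2h$.

Put $H:=c_1/(4J)$, so that $4H\le\tau_0$, and $h\le H$ for large $n$. Apply Theorem 3.1(c) to $g$ with $\eta=2A$ and $L=C_2\ln n$. The exceptional set has measure at most $C/C_2$. The intervals $[\xi_k-H/4,\xi_k+H/4]$ with good $I_k$ have total length at least $3c_1/32$. We fix $C_2$ so large that, for large $n$, one of them contains a point that is neither exceptional nor in $W$.

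For this $k$ we have $|g|\le2Ae^{2L}$ on the disc $|z-x_k|\le H/2$, whose real diameter lies in $I_k$. Lemma 4.1 for $Q=4g/A$ gives
$$\ln3\le70\,(2L+\ln8)\,\frac{4h}H\le CJh\ln n\le C\gamma .$$
This is false for small $\gamma$, and (4.5) follows. ∎

The example has a consequence for the method of [6]. Take $q=\infty$, and construct $u$ for $2n$ neurons. The identity is a limit of elements of $\Phi_2^1$, and $\|u'\|_1\le CAJ$. By (2.5) and (4.5),
$$E(\Phi_n^1,x)+E(\Phi_n^1,u)\le\frac{CA}{\ln n},\qquad E(\Phi^1_{2n},x+u)\ge\frac A{64}.$$
So the substitute $E_{2n}(f_1+f_2)\le E_n(f_1)+E_n(f_2)$ for sub-additivity fails for uniform scaling, even up to a constant. This inequality is invoked in the proof of [6, Corollary 4.5]. The statement of that corollary is nevertheless correct. Lemma 3.1 gives a direct proof, which covers every fixed number of slopes.

Let $\Delta_h^r$ denote the $r$th difference with step $h$, and let $\omega_r(f,\delta)$ be the uniform modulus of smoothness of order $r$.

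**Corollary 4.1 (Counterexamples in Lipschitz Classes).** *Let $r\in\mathbb N$. Let $\omega$ be continuous, increasing and sub-additive on $[0,\infty)$, with $\omega(0)=0$ and $\omega(\delta)/\delta\to\infty$ as $\delta\to0+$. Then there is $f_\omega\in C[0,1]$ such that, for every $m$,*
$$\omega_r(f_\omega,\delta)=O(\omega(\delta^r))\qquad\text{and}\qquad E(\Phi_n^m,f_\omega)\ne o(\omega(n^{-r})).$$

*Proof.* Choose powers of two $N_1<N_2<\dots$ such that the numbers $\gamma_k:=\omega(N_k^{-r})$ satisfy
$$\gamma_{k+1}\le\gamma_k/2,\qquad\pi^r\sum_{j<k}\gamma_jN_j^r\le\gamma_kN_k^r .$$
Let $f_\omega(x):=\sum_k\gamma_k\sin(2\pi N_kx)$. Sub-additivity gives $\omega(\delta_2)/\delta_2\le2\omega(\delta_1)/\delta_1$ for $0<\delta_1\le\delta_2$. For $1/N_{k+1}<\delta\le1/N_k$, it follows that
$$\omega_r(f_\omega,\delta)\le C\delta^rN_k^r\gamma_k+C\gamma_{k+1}\le C\omega(\delta^r).$$

For $h=1/(2N_k)$, the operator $\Delta_h^r$ annihilates all terms with index greater than $k$. Therefore
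$$|\Delta_h^rf_\omega(x)-(-2)^r\gamma_k\sin(2\pi N_kx)|\le\gamma_k .$$
Let $n:=\lfloor N_k/(4^m(r+1))\rfloor$, and suppose that $g\in\Phi_n^m$ satisfies $\|f_\omega-g\|_\infty<2^{-r}\gamma_k$. Then $\Delta_h^rg$ alternates in sign at the $2N_k-r$ extremal points of the sine in $[0,1-rh]$. But $\Delta_h^rg\in\Phi^m_{(r+1)n}$ has at most $N_k$ zeros by Lemma 3.1. This is a contradiction for large $k$. Hence $E(\Phi_n^m,f_\omega)\ge2^{-r}\gamma_k\ge c\,\omega(n^{-r})$ for infinitely many $n$. ∎

## 5 Conclusions

Theorems 2.1 and 4.1 prove (1.1), and Theorems 2.2 and 4.2 prove (1.2). In terms of accuracy, a single hidden layer with $m$ slopes reproduces a ReLU function within $\varepsilon$, on a fixed interval around its corner, with a minimal number of neurons of exact order
$$\varepsilon^{-\frac1{2m}}\Big(\ln\frac1\varepsilon\Big)^{1-\frac1{2m}},\qquad\varepsilon\to0+ .$$
For this target every additional slope improves the exponent. For the classes $\mathcal W^r_p$, only the second slope improves the order, and only if $r\ge2$ and $p<q$. Since $\tanh x=2\sigma(2x)-1$, the same results hold for the hyperbolic tangent.

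All constants depend on $m$, and the bound in Lemma 3.1 grows exponentially with $m$. The results therefore do not close the logarithmic gap in [6, 9] for unrestricted slopes. It also remains open how the order (1.1) changes when $m$ grows with $n$.

## References

[1] S. Bernstein, Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés, Acta Math. 37 (1914), 1–57.

[2] D. Chen, Degree of approximation by superpositions of a sigmoidal function, Approx. Theory Appl. 9 (1993), 17–28.

[3] R. A. DeVore, G. G. Lorentz, *Constructive Approximation*, Springer, Berlin, 1993.

[4] T. Erdélyi, Remez-type inequalities on the size of generalized polynomials, J. London Math. Soc. (2) 45 (1992), 255–264.

[5] B. Gao, Y. Xu, Univariant approximation by superpositions of a sigmoidal function, J. Math. Anal. Appl. 178 (1993), 221–226.

[6] S. Goebbels, On sharpness of error bounds for univariate approximation by single hidden layer feedforward neural networks, Results Math. 75 (2020). Numbering refers to arXiv:1811.05199, sixth version.

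[7] W. K. Hayman, *Multivalent Functions*, 2nd ed., Cambridge University Press, 1994.

[8] J. Li, T. Mao, J. Xu, Sharp Sobolev approximation on general domains by linearized shallow networks with analytic activations, arXiv:2608.18520 (2026).

[9] V. E. Maiorov, R. Meir, On the near optimality of the stochastic approximation of smooth functions by neural networks, Adv. Comput. Math. 13 (2000), 79–103.

[10] H. N. Mhaskar, Neural networks for optimal approximation of smooth and analytic functions, Neural Comput. 8 (1996), 164–177.

[11] D. J. Newman, Rational approximation to $|x|$, Michigan Math. J. 11 (1964), 11–14.

[12] G. S. Petrov, Elliptic integrals and their nonoscillation, Funct. Anal. Appl. 20 (1986), 37–40.

[13] F. Stenger, Explicit, nearly optimal, linear rational approximation with preassigned poles, Math. Comp. 47 (1986), 225–252.

[14] M. Sugihara, Near optimality of the sinc approximation, Math. Comp. 72 (2003), 767–786.
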